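# A Short Convergence Proof for Gaussian Mixture Reduction with Composite Transportation Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixture reduction replaces a mixture having many components by one having few. Zhang, Zhang and Chen do this with a majorization-minimization (MM) algorithm, and their main theorem describes its convergence for general costs and every regularization level $\lambda\ge0$. Their proof uses Helly's theorem, tightness, and limits of successive iterates. The shortest general MM argument we know requires a continuous surrogate, which is unavailable at $\lambda=0$. We prove the theorem in a few lines, for all $\lambda\ge0$ at once and without its compactness assumption. We also obtain the rate for Bregman costs without mirror descent. Examples show where a convention on ties is necessary.

## I. Introduction

Recursive inference with Gaussian mixtures tends to multiply the number of components at every step. Gaussian mixture reduction (GMR) controls this growth. Given a mixture $\sum_{n=1}^N w_n\phi_n$ with positive weights, it seeks a nearby mixture with $M<N$ components.

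Zhang, Zhang and Chen [1] measure nearness by an entropically regularized composite transportation divergence (CTD), built from a cost $c$ between Gaussians. Their MM algorithm extends the unregularized one of [2]. It alternately distributes the original components among $M$ centers and moves each center to a barycenter. Their main result, [1, Theorem 2], says that the objective never increases and that the algorithm makes no progress at a limit point.

This paper gives a simpler proof. It rests on one comparison: *the current objective value is at most the cost of any earlier transportation plan, whatever centers that plan is paired with.* When a plan recurs, exactly or in the limit, the current centers must therefore be optimal for it. Our contributions are the following.

- **One argument for hard and soft clustering.** The proof uses only continuity of the transportation cost and compactness of the polytope of plans.
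- **Weaker assumptions.** The sublevel sets of $c$ need not be compact. The result thus covers the integrated squared error (ISE), which [1] recommends but which violates the hypothesis of its theorem.
- **A direct proof of the rate.** The bound of [1, Theorem 4] follows from one Bregman identity and a telescoping sum.

Section II reviews earlier arguments and identifies what we borrow. Section III states the results, Section IV gives examples, and Section V concludes. The appendices contain the proofs, which invoke no result from the cited papers.

## II. Existing Convergence Analyses

### A. Compactness-based arguments

The proof in [1] is in the tradition of Wu's analysis of the EM algorithm [3]. Starting from a convergent subsequence of mixing distributions, it applies Helly's theorem to their successors and shows that no mass escapes. It then compares the two limits through the surrogate function. This comparison treats the surrogate as continuous, which can fail at $\lambda=0$. It also assigns the same objective value to different minimizers of the surrogate, which can fail when barycenters are not unique.

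Our proof takes no limit of successors, so it needs neither Helly's theorem nor tightness.

### B. Surrogate-based arguments

The closest argument is that of Razaviyayn, Hong and Luo [4, Theorem 1]. They compare consecutive terms of a single convergent subsequence, and we take this comparison from them. They assume that the surrogate is jointly continuous in the new and old iterates. Their argument therefore applies here when $\lambda>0$, but not when $\lambda=0$.

We index the surrogate by the plan instead of the old iterate. It is then continuous for every $\lambda\ge0$.

### C. Clustering and alternating minimization

Treating the assignment as a second variable is classical; see Csiszár and Tusnády [5] and, for transportation-based clustering, [6], [7]. Limit points of block minimization are analyzed in [8] for smooth objectives on closed convex sets, and in [9] without smoothness. Teboulle [10] gives a common framework for hard and soft clustering. For hard clustering, the usual proof counts assignments, as in Selim and Ismail [11].

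We use the two-block viewpoint throughout. Counting enters only in a supplement concerning the particular tie-splitting rule of [1].

### D. Mirror descent-based arguments

Following Kunstner, Kumar and Schmidt [12], the rate in [1] is derived through relative smoothness and mirror descent. We use only the centroid property of Bregman divergences [13], in the inequality form familiar from proximal methods [14].

## III. Proposed Convergence Analysis

### A. The objective and the MM algorithm

Let $\Theta$ be the space of Gaussian parameters, equipped with a metric. Write $\phi_x$ for the density with parameter $x$, and put $c_n(x)=c(\phi_n,\phi_x)\ge0$. The centers form a vector $\theta\in\Theta^M$, and the plans form the compact polytope

$$
\Pi=\Big\{P\in\mathbb R_+^{N\times M}:\ \sum_mP_{nm}=w_n\text{ for all }n\Big\}.
$$

Fix $\lambda\ge0$. With $0\log0=0$, define

$$
F(P,\theta)=\sum_{n,m}P_{nm}c_n(\theta_m)+\lambda\sum_{n,m}P_{nm}(\log P_{nm}-1),
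\qquad J(\theta)=\min_{P\in\Pi}F(P,\theta).
$$

The function $J$ is the objective $\mathcal J_c^\lambda$ of [1]. If the $c_n$ are continuous, so is $F$.

**Definition 1 (MM sequence and stationary point).** An *MM sequence* is a sequence of pairs satisfying

$$
P^{(t)}\in\arg\min_{P\in\Pi}F(P,\theta^{(t)}),\qquad
\theta^{(t+1)}\in\arg\min_{\eta\in\Theta^M}F(P^{(t)},\eta),
\tag{1}
$$

with ties resolved arbitrarily. A point $\theta^*$ is *stationary* if such a step can lead from $\theta^*$ to itself. That is, for some $P^*\in\Pi$ and all $\eta$ and $P$,

$$
F(P^*,\theta^*)\le F(P^*,\eta),\qquad F(P^*,\theta^*)\le F(P,\theta^*).
\tag{2}
$$

The algorithm of [1] takes $P^{(t)}=Q(\theta^{(t)})$, where for $\lambda>0$

$$
Q_{nm}(\theta)=\frac{w_ne^{-c_n(\theta_m)/\lambda}}{Z_n(\theta)},\qquad
Z_n(\theta)=\sum_ke^{-c_n(\theta_k)/\lambda}.
\tag{3}
$$

For $\lambda=0$, the plan $Q(\theta)$ divides $w_n$ equally among the indices $m$ minimizing $c_n(\theta_m)$. Appendix A-B checks that $Q(\theta)$ is optimal.

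The surrogate of [1] is $K(\eta\mid\theta)=F(Q(\theta),\eta)$. Minimizing it amounts to choosing, for each column $m$, a *barycenter*: a minimizer of $x\mapsto\sum_nQ_{nm}(\theta)c_n(x)$. The new mixing weights are the column sums of the plan. They enter neither $J$ nor $K$, so we track only the centers.

We call a step from $\theta$ *conservative* if it uses $Q(\theta)$ and returns $\theta$ whenever $\theta$ already minimizes $K(\cdot\mid\theta)$. If minimizers are unique, as the notation "$=\arg\min$" in [1] suggests, every step of that algorithm is conservative.

### B. Convergence of the MM algorithm

**Theorem 1 (Descent and stationarity).** *Suppose $c_1,\dots,c_N$ are continuous, and let $\lambda\ge0$. Every MM sequence has the following properties.*

1. *$J(\theta^{(t+1)})\le J(\theta^{(t)})$ for all $t$.*
2. *Every limit point $\theta^*$ of $(\theta^{(t)})$ is stationary, and $J(\theta^{(t)})\downarrow J(\theta^*)$. In particular, $\theta^{(t)}=\theta^*$ implies $J(\theta^{(t+1)})=J(\theta^{(t)})$.*
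3. *If the steps are conservative, then a conservative step from any limit point returns that point. If also $\lambda=0$, the sequence is constant from index $(2^M-1)^N$ onward.*

The proof is in Appendix A-A. Properties 1 and 2 contain both assertions of [1, Theorem 2], with no restriction on ties.

The discussion in [1] gives the second assertion a stronger meaning: the algorithm makes no progress when *restarted* at a limit point, even one it never visited. Property 3 proves this, together with the finite termination asserted in [1, Theorem 3]. Some convention on ties is necessary here. Section IV shows that the restart statement is false for arbitrary choices of barycenters.

Compactness in $\Theta$ is needed only to ensure that iterates and limit points exist. A weaker condition than that of [1] suffices.

**Proposition 1 (Existence of barycenters).** *Suppose the $c_n$ are continuous and, for some $\psi\in\Theta$, the set*

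$$
S=\bigcup_{n=1}^N\{x:\ c_n(x)\le c_n(\psi)\}
$$

*is compact. Then every nonzero column of a plan has a barycenter, and all its barycenters lie in $S$.*

The proof is in Appendix A-C. In [1], all sets $\{\phi:c(\phi^*,\phi)\le\Delta\}$ are assumed compact, so any $\psi$ will do. Appendix B shows that the ISE violates that assumption but satisfies ours.

Proposition 1 also translates Theorem 1 into the language of mixing distributions used in [1]. Those distributions have positive weights; if an empty cluster is allowed, leave its center in place. All centers then stay in the union of $S$ and the initial centers. Every subsequence has a further subsequence along which the centers and weights converge. Hence limit points exist, and each weak limit of the mixing distributions is a probability measure $\sum_mv_m\delta_{\theta_m^*}$, where $\theta^*$ is a limit point covered by Theorem 1.

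For the rate, recall that a differentiable convex function $A$ induces the Bregman divergence

$$
D_A(x,y)=A(x)-A(y)-\langle\nabla A(y),x-y\rangle .
$$

**Theorem 2 (Rate for Bregman costs).** *Let $\Theta$ be a convex subset of a Euclidean space, and let $c_n(x)=D_A(x,\xi_n)$, where $\xi_n$ is the parameter of $\phi_n$. For every $\lambda\ge0$, every MM sequence and every $T\ge0$,*

$$
\min_{0\le t\le T}\ \sum_{n,m}P^{(t)}_{nm}\,D_A\big(\theta_m^{(t)},\theta_m^{(t+1)}\big)
\le\frac{J(\theta^{(0)})-\inf J}{T+1}.
$$

Appendix A-D proves this and checks that it contains [1, Theorem 4].

### C. Connection with existing arguments

The shortest earlier route we know combines [4] for soft clustering with counting, as in [11], for hard clustering. Table I compares the ingredients.

**Table I. Ingredients used to prove descent and stationarity.**

| | Proof in [1] | [4] together with [11] | Theorem 1, properties 1–2 |
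|---|---|---|---|
| Compactness | Sublevel sets of $c$; Helly's theorem | None | The polytope $\Pi$ |
| Limit points compared | Two | One | One |
| Continuity of the optimal plan | Used | Used for $\lambda>0$ | Not used |
| The case $\lambda=0$ | Continuity step fails | Separate argument | Same argument |

For $\lambda>0$ alone, once continuity of the plan is known, the argument of [4] is as short as ours. The simplification is that one argument of that length proves the whole theorem, without solving for the plan or studying its dependence on the centers.

## IV. Examples

All examples use univariate Gaussians, $N=3$, $M=2$, and the cost

$$
c=|\mu-\mu'|^q+|\log\sigma-\log\sigma'|^q,\qquad q\in\{1,2\},
$$

which satisfies the hypotheses of [1]. The original components have unit variance, and hence so do their barycenters. We list only the means. Barycenters are weighted medians when $q=1$ and weighted averages when $q=2$.

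### A. Ties in hard clustering

Take $q=1$, $\lambda=0$, and means $0,2,3$ with equal weights. Let $\theta^{(t)}=(1+\frac1{t+1},\,3)$. The clusters are always $\{0,2\}$ and $\{3\}$, with barycenters $[0,2]$ and $3$. This is therefore an MM sequence using $Q$, and $J=2/3$ throughout.

At the limit $(1,3)$, the plan $Q$ splits the middle component. The unique update is then $(0,3)$, where $J=1/3$. Thus the restart statement can fail if the original steps are not conservative.

The surrogate is also discontinuous here. The value $K((0,3)\mid\theta^{(t)})$ is always $2/3$, while $K((0,3)\mid(1,3))=1/2$.

### B. Ties in soft clustering

Keep $q=1$ and the same means, but take weights $(2,1,2)/5$ and $\lambda=1/\log2$. At $\theta^*=(2,3)$, the columns of $Q$ are $(4,2,2)/15$ and $(2,1,4)/15$. The minimizers of $K(\cdot\mid\theta^*)$ form the set $[0,2]\times\{3\}$, so the constant sequence $\theta^*$ is conservative.

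Up to an additive constant, $J=-\frac\lambda5\log(Z_1^2Z_2Z_3^2)$. The product equals $243/512$ at $(2,3)$ and $19683/16384$ at $(0,3)$. A nonconservative restart that selects $(0,3)$ therefore strictly decreases $J$.

### C. Stationary points need not be local minima

Take $q=2$, $\lambda=0$, and means $-3,0,3$ with equal weights. The centers $(-2,2)$ are a fixed point, with weights $(1/2,1/2)$ and CTD equal to $2$.

Transfer a small mass $\delta$ of the middle component from the right center to the left. The transportation cost is unchanged. Moving the right center to its new average $2/(1-2\delta)$ then strictly lowers it. Hence arbitrarily close mixtures have smaller CTD.

The separate local-minimum assertion in [1, Theorem 3] is thus false as stated, and we do not claim it. Li, Metel and Takeda [15] exhibit the same mechanism for $k$-means.

## V. Conclusion

Convergence of CTD-based reduction follows from comparing the current objective with the cost of an earlier plan. The comparison treats hard and soft clustering together and applies to every continuous cost for which the iterates exist. For Bregman costs, measuring the decrease in the barycenter step gives the rate.

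## Appendix A. Proofs for the MM Algorithm

### A. Proof of Theorem 1

Write $J_t=J(\theta^{(t)})=F(P^{(t)},\theta^{(t)})$. By (1),

$$
J_{s+1}\le F(P^{(s)},\theta^{(s+1)})\le F(P^{(s)},\eta)\qquad\text{for all }s,\eta.
$$

Taking $\eta=\theta^{(s)}$ proves property 1. Thus $J_t\le J_{s+1}$ whenever $s<t$, and for all $\eta$ and $P$,

$$
F(P^{(t)},\theta^{(t)})\le F(P^{(s)},\eta),\qquad
F(P^{(t)},\theta^{(t)})\le F(P,\theta^{(t)}).
\tag{4}
$$

Let $\theta^*$ be a limit point. Since $\Pi$ is compact, $(P^{(t)},\theta^{(t)})$ converges to some $(P^*,\theta^*)$ along a subsequence. Let $s<t$ tend to infinity along it. By continuity of $F$, (4) becomes (2), so $\theta^*$ is stationary. The monotone sequence $J_t$ has limit $F(P^*,\theta^*)=J(\theta^*)$. If $\theta^{(t)}=\theta^*$, then $J(\theta^*)\le J_{t+1}\le J_t=J(\theta^*)$. This proves property 2.

For property 3, we must show that $\theta^*$ minimizes $F(Q(\theta^*),\cdot)$. If $\lambda>0$, then $Q$ is continuous by (3), so $P^*=Q(\theta^*)$ and (2) applies.

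If $\lambda=0$, each row of $Q$ is determined by a nonempty subset of $\{1,\dots,M\}$. Hence $P^{(s)}=P^{(t)}$ for some $s<t\le(2^M-1)^N$. By (4), $\theta^{(t)}$ minimizes $F(Q(\theta^{(t)}),\cdot)$. Conservative steps stay there forever, so $\theta^*=\theta^{(t)}$. ∎

### B. Optimality of the plan $Q$

For $\lambda=0$, each row of $Q=Q(\theta)$ puts its mass on its cheapest entries, so $Q$ is optimal. For $\lambda>0$, the convex function $u\log u-u$ lies above its tangent at $Q_{nm}>0$. For every $P\in\Pi$, this gives

$$
F(P,\theta)-F(Q,\theta)\ge\sum_{n,m}(P_{nm}-Q_{nm})\{c_n(\theta_m)+\lambda\log Q_{nm}\}=0 .
$$

The sum vanishes because the term in braces does not depend on $m$, and $P$ and $Q$ have the same row sums. ∎

### C. Proof of Proposition 1

Let $f=\sum_na_nc_n$, with $a_n\ge0$ not all zero. If $x\notin S$, then $c_n(x)>c_n(\psi)$ for every $n$, so $f(x)>f(\psi)$. Since $\psi\in S$, the minimizers of $f$ on $\Theta$ are exactly its minimizers on $S$. These exist by continuity and compactness. ∎

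### D. Proof of Theorem 2

Fix $t$, and put $f_m=\sum_nP^{(t)}_{nm}c_n$ and $a_m=\sum_nP^{(t)}_{nm}$. Since $f_m-a_mA$ is affine,

$$
f_m(x)-f_m(y)=\langle\nabla f_m(y),x-y\rangle+a_mD_A(x,y).
\tag{5}
$$

Take $x=\theta_m^{(t)}$ and $y=\theta_m^{(t+1)}$. The inner product is nonnegative because $y$ minimizes $f_m$ on a convex set. Summing over $m$ gives

$$
\sum_ma_mD_A\big(\theta_m^{(t)},\theta_m^{(t+1)}\big)
\le F(P^{(t)},\theta^{(t)})-F(P^{(t)},\theta^{(t+1)})\le J_t-J_{t+1}.
$$

Averaging over $t=0,\dots,T$ proves the theorem. ∎

The statement in [1] is phrased for a mirror descent update with $\lambda>0$. To see that this is the same update, substitute (3) into $F$ to obtain $J=\text{const}-\lambda\sum_nw_n\log Z_n$. Thus $\nabla_mJ(\theta^{(t)})=\nabla f_m(\theta_m^{(t)})$, and (5) gives

$$
K(\eta\mid\theta^{(t)})=J_t+\langle\nabla J(\theta^{(t)}),\eta-\theta^{(t)}\rangle+\sum_ma_mD_A(\eta_m,\theta_m^{(t)}).
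$$

The right side is the function minimized there. Restricting $\inf J$ to distinct centers, as in [1], does not change it, because such vectors are dense and $J$ is continuous.

## Appendix B. The Integrated Squared Error Cost

This appendix is not needed for the theorems of [1]. A related existence result for centered scale mixtures appears in [16].

Let $c_n(x)=\|\phi_n-\phi_x\|_2^2$, with the usual topology on $x=(\mu,\Sigma)$ in dimension $d$. All translates of $\phi_n$ have cost at most $2\|\phi_n\|_2^2$, so the compactness assumption of [1] fails.

To verify the condition of Proposition 1, write $\phi(z;\mu,\Sigma)$ for the Gaussian density at $z$, and recall that

$$
\|\phi_x\|_2^2=\det(4\pi\Sigma)^{-1/2},\qquad
\langle\phi_n,\phi_x\rangle=\phi(\mu_n;\mu,\Sigma_n+\Sigma).
$$

For $\psi=(0,rI)$, the first quantity is $(4\pi r)^{-d/2}$, and the second is asymptotic to $(2\pi r)^{-d/2}$ as $r\to\infty$. We may therefore fix $r$ so that

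$$
\varepsilon=\min_n\{2\langle\phi_n,\phi_\psi\rangle-\|\phi_\psi\|_2^2\}>0.
$$

If $c_n(x)\le c_n(\psi)$, then

$$
\varepsilon+\det(4\pi\Sigma)^{-1/2}\le2\phi(\mu_n;\mu,\Sigma_n+\Sigma)\le2\det(2\pi\Sigma_n)^{-1/2}.
$$

The outer terms bound $\det\Sigma$ away from zero. The middle term is at least $\varepsilon$, which bounds $\det(\Sigma_n+\Sigma)$ above. Since $\Sigma_n+\Sigma\succeq\Sigma_n\succ0$, it follows that $\Sigma$ is bounded. The same lower bound on the middle term then bounds $\mu$.

Each set $\{c_n\le c_n(\psi)\}$ is thus a closed subset of a compact subset of $\Theta$, and $S$ is compact. ∎
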